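# Sharp Lipschitz Extension of $C$-Concave Set-Valued Inclusion Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The marginal analysis of problems with set-valued inclusion constraints requires the constraining mapping to be $C$-concave on a whole space, whereas data may be given only on a convex region. This paper asks whether such data can be extended. It is shown that a Lipschitz $C$-concave set-valued mapping on a closed convex subset of an $n$-dimensional normed space always has a $C$-concave extension whose Lipschitz constant is at most $n$ times larger, whatever the subset, the cone and the range space. The factor $n$ is exact for the maximum norm. For the Euclidean norm the best factor lies between $\sqrt n$ and a constant multiple of $\sqrt{n\ln n}$, and no norm allows an order smaller than $\sqrt n$. As a consequence, suitably qualified problems on convex parameter regions can always be extended to the whole parameter space if and only if that space is finite-dimensional.

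**Keywords.** Set-valued inclusions; $C$-concave multi-valued mappings; Lipschitz extension; separable fans; Steiner point; parametric optimization.

**2020 Mathematics Subject Classification.** 49J53, 52A21, 54C20, 90C31.

## 1. Introduction

This paper studies the passage from convex regions to whole spaces for the data of robust constraint systems. Its setting is the class of problems

$$(\mathsf P_p)\qquad \min_{x\in\mathbb X}\ \varphi(p,x)\quad\text{sub}\quad F(p,x)\subseteq C,$$

where $\mathbb P,\mathbb X,\mathbb Y$ are real Banach spaces, $p\in\mathbb P$ is a parameter, $C\subseteq\mathbb Y$ is a closed convex cone and $F$ is set-valued. Such constraints originate with Soyster [11] and are basic in robust optimization [1]. Uderzo [13] developed their marginal analysis, with $C$-concavity of $F$ in the role that convexity plays for scalar constraints. That notion is defined in [13] relative to a subset, but the theorems there need it for all $p\in\mathbb P$. Parameters such as prices or capacities, however, range over proper convex regions. One is led to ask:

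> Does a Lipschitz $C$-concave mapping on a closed convex set $A\subseteq\mathbb P$ have a Lipschitz $C$-concave extension to $\mathbb P$, and by what factor must its Lipschitz constant grow?

For a convex $\ell$-Lipschitz function $f$ on $A$, the marginal function $p\mapsto\inf_{a\in A}[f(a)+\ell\|p-a\|]$ is an extension with the same constant, in any dimension [5]. This formula can be applied to the support functions of a set-valued mapping, but it destroys their convexity in the dual variable. The obstacle turns out to be real. Let $\operatorname{ext}(\mathbb P)$ denote the best factor valid for all $A$, $\mathbb Y$ and $C$. The main results are that, for $\dim\mathbb P=n\ge2$,

$$c_1\sqrt n\le\operatorname{ext}(\mathbb P)\le n,\qquad \operatorname{ext}(\ell_\infty^n)=n,\qquad \sqrt n\le\operatorname{ext}(\ell_2^n)\le c_2\sqrt{n\ln n},$$

with absolute constants $c_1,c_2>0$. In every infinite-dimensional Banach space, extension may fail altogether.

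To my knowledge, no bound depending only on the dimension was known, even in the plane. Ioffe's Hahn–Banach theory for fans [8] concerns their linear selections. Veselý and Zajíček [14] obtained qualitative extension theorems for single-valued delta-convex mappings. For quasiconvex functions, extendability depends on the shape of $A$ already in finite dimension [6].

The methods owe most to the online problem of chasing convex bodies. The retraction in Proposition 3.1 is an instance of Sellke's functional Steiner point [10]. Example 3.3 encodes the Friedman–Linial game on the faces of a cube [7] in one fixed mapping. The Euclidean bound has the order obtained for nested bodies by Bubeck, Klartag, Lee, Li and Sellke [3], from whom I borrow the use of mean width, Gaussian tails and volume. Those results control movement along sequences of sets. Here exact convexity in a primal and a dual variable is needed, at all distances from $A$. The penalty used to join the different distance scales is modelled on Burkholder's proof of Doob's maximal inequality [4].

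Section 2 gathers the tools. Section 3 proves the extension theorems and their sharpness. Section 4 draws the consequences for the problems $(\mathsf P_p)$.

The closed unit balls of a space and of its dual are $\mathbb B$ and $\mathbb B^*$. We write $\mathrm B[S;r]=\{y:\operatorname{dist}(y;S)\le r\}$ and $\operatorname{exc}(S;S')=\sup_{y\in S}\operatorname{dist}(y;S')$. The support function of $S$ is $h_S$, and $\mathbf 1$ is a vector of ones. Two standing assumptions are made:

- **(a₁)** $A\subseteq\mathbb P$ is nonempty, closed and convex;
- **(a₂)** set-valued mappings have nonempty values, which are required to be closed only where this is stated.

## 2. Preliminaries

### 2.1. $C$-concave mappings and their extensions

**Definition 2.1.** A mapping $G:A\rightrightarrows\mathbb Y$ is *$C$-concave* if

$$G(tp_1+(1-t)p_2)\subseteq tG(p_1)+(1-t)G(p_2)+C,\qquad\forall p_1,p_2\in A,\ t\in[0,1].$$

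It is *$\ell$-Lipschitz* if $G(p_1)\subseteq G(p_2)+\ell\|p_1-p_2\|\mathbb B$ for all $p_1,p_2\in A$. The constant $\operatorname{ext}(\mathbb P)$ is the infimum of all $\beta$ such that, for every $A,\mathbb Y,C$ and $\ell$, each $\ell$-Lipschitz $C$-concave mapping on $A$ is the restriction of a $\beta\ell$-Lipschitz $C$-concave mapping on $\mathbb P$.

The following lemma removes $\mathbb Y$, $C$ and $G$ from the problem.

**Lemma 2.2 (Transfer).** *Let $\dim\mathbb P<\infty$, and let $W:\mathbb P\rightrightarrows A\times[0,\infty)$ have compact convex values. Suppose that:*

*(i) $W(a)=\{(a,0)\}$ for every $a\in A$;*

*(ii) for every $\xi\in\mathbb B^*$, the function $p\mapsto\max_{(a,s)\in W(p)}[\langle\xi,a\rangle+s]$ is convex and $\beta$-Lipschitz.*

*Then every $\ell$-Lipschitz $C$-concave $G:A\rightrightarrows\mathbb Y$ has the $\beta\ell$-Lipschitz $C$-concave extension*

$$\widetilde G(p)=\bigcup_{(a,s)\in W(p)}[G(a)+\ell s\mathbb B].$$

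*Proof.* By (i), $\widetilde G$ extends $G$. Let $(a,s)\in W(p)$, and let $W'\subseteq A\times[0,\infty)$ be a compact convex set such that

$$\langle\xi,a\rangle+s\le\max_{(a',s')\in W'}[\langle\xi,a'\rangle+s'],\qquad\forall\xi\in\mathbb B^*.$$

The minimax theorem gives $(a',s')\in W'$ with $\|a-a'\|+s\le s'$. Hence $G(a)+\ell s\mathbb B\subseteq G(a')+\ell s'\mathbb B$.

If $p=tp_1+(1-t)p_2$, hypothesis (ii) allows the choice $W'=tW(p_1)+(1-t)W(p_2)$, and the $C$-concavity of $\widetilde G$ follows from that of $G$. The choice $W'=W(p')+(0,\beta\|p-p'\|)$ gives the Lipschitz estimate. ∎

### 2.2. Elements of convex geometry

In this subsection $\mathbb R^n$ is Euclidean, $g$ is a standard Gaussian vector and $\mathsf E$ denotes expectation. A nonempty compact convex set $K$ has *Gaussian width* and *Steiner point*

$$\mathrm w(K)=\mathsf E\,h_K(g)\ge0,\qquad \operatorname{st}(K)=\mathsf E\,\nabla h_K(g)=\mathsf E[g\,h_K(g)]\in K.$$

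The width is translation invariant, and $\mathrm w(\mathbb B)\le\sqrt n$. Put $K\ominus\varepsilon=\{v:v+\varepsilon\mathbb B\subseteq K\}$. By John's theorem, if $K$ has interior points, then $c+\mathcal E\subseteq K\subseteq c+n\mathcal E$ for some point $c$ and some centred ellipsoid $\mathcal E$ (see [9]).

**Lemma 2.3.** *The following assertions hold.*

*(i) $\operatorname{diam}K\le3\,\mathrm w(K)$. If $K'\subseteq K$ is nonempty, compact and convex, then*
$$\|\operatorname{st}(K)-\operatorname{st}(K')\|\le2\sqrt n\,[\mathrm w(K)-\mathrm w(K')].$$

*(ii) If $K$ contains a ball of radius $\kappa\ge\varepsilon>0$, then $\mathrm w(K\ominus\varepsilon)\ge(1-\varepsilon/\kappa)\,\mathrm w(K)$.*

*(iii) If $\|u\|=1$, $\omega=h_K(u)+h_K(-u)$ and $P=I+uu^\top$, then*
$$0\le\mathrm w(PK)-\mathrm w(K)\le\omega,\qquad\|P^{-1}\operatorname{st}(PK)-\operatorname{st}(K)\|\le\omega.$$

*(iv) If $D$ is a Borel function with $0\le D\le2R\|\cdot\|$, then for every $L>0$*
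$$\|\mathsf E[gD(g)]\|\le\tfrac L2\,\mathsf ED(g)+2R\sqrt n\,e^{-L^2/16}.$$

*Proof.* (i) A segment of length $a$ has Gaussian width $a/\sqrt{2\pi}$. The function $D=h_K-h_{K'}$ is nonnegative and positively homogeneous, so $\mathsf E[\|g\|D(g)]=n\,\mathsf ED(g)/\mathsf E\|g\|$. Finally, $\mathsf E\|g\|\ge\sqrt{2n/\pi}$.

(ii) If $c$ is the centre of the ball, then $K\ominus\varepsilon\supseteq(1-\varepsilon/\kappa)K+(\varepsilon/\kappa)c$.

(iii) The vector $Pg$ is distributed as $g+\sqrt3\,\gamma u$, where $\gamma$ is an independent standard Gaussian variable. Put $\bar h(\theta)=\mathsf E\,h_K(\theta+\sqrt3\,\gamma u)$. Sublinearity gives $0\le\bar h-h_K\le\omega$. The estimates follow from

$$\mathrm w(PK)=\mathsf E\bar h(g),\qquad P^{-1}\operatorname{st}(PK)=\mathsf E\nabla h_K(Pg)=\mathsf E[g\bar h(g)].$$

(iv) For a unit vector $u$,
$$\langle u,g\rangle D(g)\le\tfrac L2D(g)+2R\|g\|\big(\langle u,g\rangle-\tfrac L2\big)_+.$$
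Apply the Cauchy–Schwarz inequality and $\mathsf E(\gamma-L/2)_+^2\le e^{-L^2/8}$. ∎

### 2.3. Qualified problems

Following [13], the *exact bound of $C$-increase* $\operatorname{inc}(G;x)$ is the supremum of all $\alpha>1$ such that, for every small $r>0$, some $u\in\mathrm B[x;r]$ satisfies $\mathrm B[G(u);\alpha r]\subseteq\mathrm B[G(x)+C;r]$. For $\{0\}\ne C\ne\mathbb Y$, the family $(\mathsf P_p)$ is *qualified convex* (q.c.s.v.i.) if:

- **(q₁)** $\varphi$ is convex and continuous;
- **(q₂)** $F$ is $C$-concave and has closed values;
- **(q₃)** each $F(p,\cdot)$ is lower semicontinuous and has a value $S$ with $S\setminus C$ bounded;
- **(q₄)** each $F(\cdot,x)$ is Hausdorff $C$-upper semicontinuous, that is, $\operatorname{exc}(F(p',x);F(p,x)+C)\to0$ as $p'\to p$;
- **(q₅)** $\alpha_F=\inf\{\operatorname{inc}(F(p,\cdot);x):F(p,x)\not\subseteq C\}>1$.

## 3. Extension results

### 3.1. Arbitrary norms

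We begin with a retraction onto $A$ whose failure to be affine is controlled by a convex function.

**Proposition 3.1 (A controlled retraction).** *Let $\dim\mathbb P=n$. There exist $\Pi:\mathbb P\to A$ and $\rho:\mathbb P\to[0,\infty)$, with $\Pi(a)=a$ and $\rho(a)=0$ on $A$, such that for every $\xi\in\mathbb B^*$:*

*(i) the function $j(p,\xi)=\langle\xi,\Pi(p)-p\rangle+\rho(p)$ is convex in $p$, and $0\le j(p,\xi)\le2n\operatorname{dist}(p;A)$;*

*(ii) the function $p\mapsto\langle\xi,\Pi(p)\rangle+\rho(p)$ is $n$-Lipschitz.*

*Proof.* Let $\mu$ be the cone probability measure on the boundary of $\mathbb B^*$. Let $\mathbf n(\theta)\in\mathbb P$ be the outer normal at $\theta$, defined $\mu$-a.e. and normalized by $\|\mathbf n(\theta)\|=\langle\theta,\mathbf n(\theta)\rangle=1$. For Lipschitz $f$, the divergence theorem reads

$$\frac1{\operatorname{vol}\mathbb B^*}\int_{\mathbb B^*}\nabla f\,d\theta=n\int f\,\mathbf n\,d\mu.\tag{3.1}$$

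In particular $\int\mathbf n\,d\mu=0$ and $n\int\langle\theta,v\rangle\mathbf n\,d\mu=v$. By symmetry, $\int\theta\,d\mu=0$.

For $\theta\in\mathbb B^*$ consider the marginal function

$$\psi(p,\theta)=\inf_{a\in A}\big[\|p-a\|+\langle\theta,p-a\rangle\big].$$

It is convex in $p$, and $0\le\psi(p,\theta)\le2\operatorname{dist}(p;A)$. Define

$$\Pi(p)=p-n\int\psi(p,\theta)\,\mathbf n\,d\mu,\qquad\rho(p)=n\int\psi(p,\theta)\,d\mu.$$

If $A$ is compact, then $\psi(p,\cdot)$ is Lipschitz and its gradient lies in $p-A$ almost everywhere. So $\Pi(p)\in A$ by (3.1). In general, the functions $\psi$ associated with $A\cap k\mathbb B$ decrease to $\psi$ as $k\to\infty$, and dominated convergence again gives $\Pi(p)\in A$.

Assertion (i) follows from

$$j(p,\xi)=n\int(1-\langle\xi,\mathbf n\rangle)\,\psi(p,\theta)\,d\mu,$$

because the weight $1-\langle\xi,\mathbf n\rangle$ is nonnegative and has integral $1$. Moreover, $\psi(p+v,\theta)-\psi(p,\theta)\le\|v\|+\langle\theta,v\rangle$. Integrating against the same weight gives $j(p+v,\xi)-j(p,\xi)\le n\|v\|-\langle\xi,v\rangle$, which is (ii). ∎

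**Theorem 3.2 (Extension in finite dimension).** *If $\dim\mathbb P=n$ and $G:A\rightrightarrows\mathbb Y$ is $C$-concave and $\ell$-Lipschitz, then*

$$\widetilde G(p)=G(\Pi(p))+\ell\rho(p)\mathbb B$$

*is an $n\ell$-Lipschitz $C$-concave extension of $G$. Thus $\operatorname{ext}(\mathbb P)\le n$.*

*Proof.* Apply Lemma 2.2 to $W(p)=\{(\Pi(p),\rho(p))\}$. ∎

The factor $n$ is needed even for polyhedral mappings built from Soyster's separable fans (see [13, Example 2.7]).

**Example 3.3 (A separable fan on a thin cone).** Let $n\ge2$, $0<\alpha<1$, $\Omega=\{-1,1\}^n$, $\mathbb Y=\ell_\infty(\Omega)$, $C=\mathbb R_+^\Omega$, and

$$A_{n,\alpha}=\{p\in\mathbb R^n:|p_k|\le\alpha p_n\text{ for all }k<n\}.$$

For a sign word $\nu$ of length $|\nu|=k\le n$, let $\Omega_\nu$ be the set of elements of $\Omega$ beginning with $\nu$. Let $S_\nu\subseteq\mathbb Y$ be $2^{n-k}$ times the convex hull of the unit vectors indexed by $\Omega_\nu$. Put

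$$l_\nu(p)=\alpha p_n+\nu_kp_k\quad(1\le k<n),\qquad l_\nu(p)=\nu_np_n\quad(k=n),$$

and define

$$G_{n,\alpha}(p)=\sum_{1\le|\nu|\le n}l_\nu(p)S_\nu+C,\qquad p\in A_{n,\alpha}.$$

In each term, either $l_\nu\ge0$ on $A_{n,\alpha}$ or $S_\nu$ is a singleton. Hence $G_{n,\alpha}$ is additive and positively homogeneous, and therefore $C$-concave. Also $G_{n,\alpha}(0)=C$.

For a probability vector $y$ on $\Omega$, set $m_\nu(y)=2^{n-|\nu|}\min_{\omega\in\Omega_\nu}y_\omega$. Then

$$f(p,y):=\min_{q\in G_{n,\alpha}(p)}\langle y,q\rangle=\sum_{1\le|\nu|\le n}l_\nu(p)\,m_\nu(y).$$

The sums $M_k=\sum_{|\nu|=k}m_\nu(y)$ lie in $[0,1]$. If $\nu\pm$ denote the two successors of $\nu$, then $m_\nu=2\min\{m_{\nu+},m_{\nu-}\}$. Consequently

$$\sum_{0\le|\nu|<n}|m_{\nu+}-m_{\nu-}|=\sum_{0\le|\nu|<n}(m_{\nu+}+m_{\nu-}-m_\nu)=M_n-M_0\le1.$$

The coefficients of the linear function $f(\cdot,y)$ thus have $\ell_1$-norm at most $1+n\alpha$. By separation,

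$$G_{n,\alpha}(p)+(1+n\alpha)\|p-p'\|_\infty\mathbf 1\subseteq G_{n,\alpha}(p').\tag{3.2}$$

So $G_{n,\alpha}$ is $(1+n\alpha)$-Lipschitz for the maximum norm.

**Lemma 3.4.** *Let $\|\cdot\|$ be a norm on $\mathbb R^n$ with $\|\omega\|\le b$ for all $\omega\in\Omega$. Let $\widetilde G$ be a $C$-concave extension of $G_{n,\alpha}$ to $\mathbb R^n$ such that $\operatorname{exc}(\widetilde G(p);C)\le\gamma\|p\|$ near $0$. Then $\gamma b\ge n(1-\alpha)$.*

*Proof.* The function $\tilde f(p,y)=\inf_{q\in\widetilde G(p)}\langle y,q\rangle$ is concave in $p$ and in the probability vector $y$. It vanishes at $p=0$ and is at least $-\gamma\|p\|$ nearby. Hence the limit

$$\hat f(p,y)=\lim_{s\downarrow0}\tilde f(sp,y)/s$$

is finite, superadditive in $p$ and concave in $y$. It satisfies $\hat f(p,y)\ge-\gamma\|p\|$ and equals $f$ on $A_{n,\alpha}$.

Let $y_\nu$ be the uniform probability on $\Omega_\nu$. Then $y_\nu=\frac12(y_{\nu+}+y_{\nu-})$. The number $m_{\nu'}(y_\nu)$ is $2^{|\nu|-|\nu'|}$ if $\nu'$ begins with $\nu$, and $0$ otherwise. Therefore

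$$f(p,y_\varnothing)=(n-1)\alpha p_n,\qquad f(p,y_\nu)=\nu_kp_k+(n-k)\alpha p_n\quad(|\nu|=k\ge1).$$

Let $e_1,\dots,e_n$ be the standard basis, and start from $p^\varnothing=\big(1+(2^{n-1}-1)/\alpha\big)e_n$. If $\nu$ has length $k\in\{1,\dots,n-1\}$ and predecessor $\bar\nu$, put

$$p^\nu=p^{\bar\nu}-a^\nu,\qquad a^\nu=2^{n-1-k}\Big(\nu_ke_k-\sum_{i<k}\nu_ie_i+\frac{e_n}\alpha\Big)\in A_{n,\alpha}.$$

Let $E_k$ be the average of $\hat f(p^\nu,y_\nu)$ over the words of length $k$. Concavity in $y$, followed by superadditivity in $p$, gives

$$E_{k-1}\ge E_k+2^{n-1-k}(n-k+1).$$

Summing over $k=1,\dots,n-1$, we get $E_0\ge E_{n-1}+(n-1)2^{n-1}$.

If $|\nu|=n-1$ and $\omega$ is either successor of $\nu$, then

$$p^\nu=e_n-\sum_{i<n}\nu_ie_i=(1+\omega_n)e_n-\omega.$$

Hence $\hat f(p^\nu,y_\omega)\ge1+\omega_n-\gamma b$, and so $E_{n-1}\ge1-\gamma b$. Since $E_0=(n-1)(2^{n-1}-1+\alpha)$, it follows that $\gamma b\ge n-(n-1)\alpha$. ∎

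We shall use the following theorem of Bourgain and Szarek [2]. There is an absolute constant $c$ such that every $n$-dimensional normed space contains $m\ge n/2$ vectors $v_1,\dots,v_m$ with

$$\|u\|_\infty\le\Big\|\sum_ku_kv_k\Big\|\le c\|u\|_2,\qquad\forall u\in\mathbb R^m.\tag{3.3}$$

**Theorem 3.5 (Sharpness).** *One has $\operatorname{ext}(\ell_q^n)\ge n^{1-1/q}$ for $1\le q\le\infty$. In particular, $\operatorname{ext}(\ell_\infty^n)=n$. Moreover, $\operatorname{ext}(\mathbb P)\ge c_1\sqrt n$ for every $n$-dimensional $\mathbb P$.*

*Proof.* Since always $\operatorname{ext}(\mathbb P)\ge1$, the case $n=1$ is trivial. If a norm dominates $\|\cdot\|_\infty$, then (3.2) and Lemma 3.4 show that any admissible factor $\beta$ satisfies $\beta(1+n\alpha)b\ge n(1-\alpha)$. Letting $\alpha\downarrow0$ gives $\beta\ge n/b$.

For $\ell_q^n$ take $b=n^{1/q}$. For a general $\mathbb P$ with $n\ge4$, place the example in the span of the vectors in (3.3) and restrict the extension to that span. This gives $\beta\ge m/(c\sqrt m)$. ∎

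### 3.2. The Euclidean norm

Let now $\mathbb P=\ell_2^n$. We first work within a fixed distance of $A$, and then join all distance scales. The second step needs a homogenizing variable. On $Z=\mathbb R^n\times(0,\infty)$ put

$$d(z)=\operatorname{dist}(p;\sigma A),\qquad z=(p,\sigma).$$

This function is convex, continuous and positively homogeneous.

**Lemma 3.6 (One scale).** *Let $n$ exceed a suitable absolute constant, let $M=120\sqrt{n\ln n}$, and let $U=\{z\in Z:d(z)<1\}$. There is a function $\Phi:U\times\mathbb B\to[-M,M]$ such that:*

*(i) $\Phi(\cdot,\xi)$ is convex for every $\xi\in\mathbb B$;*

*(ii) for $z=(p,\sigma)\in U$, the function $\Phi(z,\cdot)$ is a supremum of affine functions with gradients in $\sigma A-p$.*

*Proof.* Fix

$$L=20\sqrt{\ln n},\qquad\kappa=n^{-3},\qquad\tau=n^{-6},\qquad r=n^{-8},\qquad R=6n^9.$$

Numerical inequalities below are understood for large $n$. For $z=(p,\sigma)\in U$ put

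$$K_z=\big((\sigma A-p)\cap\mathbb B\big)+r\mathbb B\subseteq2\mathbb B.$$

The mapping $z\mapsto K_z$ has convex graph. The functions $z\mapsto h_{K_z}(\theta)$, $\|\theta\|=1$, are therefore concave and uniformly bounded on the open set $U$. So $K_z$ depends continuously on $z$ in the Hausdorff distance.

Let $\mathcal T$ be the set of matrices $T$ with $\|v\|\le\|Tv\|\le n^9\|v\|$ for all $v$. Put $Q_z^T=(TK_z)\ominus\tau$, and let $h_z^T$ be its support function. The mapping $z\mapsto Q_z^T$ also has convex graph, and $|h_z^T|\le\frac R3\|\cdot\|$ whenever $Q_z^T\ne\varnothing$.

A pair $(T,H)$, with $T\in\mathcal T$ and $H:\mathbb R^n\to\mathbb R$ Borel, is called *admissible at $z$* if $TK_z$ contains a ball of radius $\kappa$ and

$$h_z^T\le H\le R\|\cdot\|,\qquad\Delta:=\mathsf EH(g)-\mathrm w(Q_z^T)\le\tau/L.$$

In that case $(T,h_z^T)$ is admissible too. We call $\Delta$ the *slack* of the pair. With $j$ as in Proposition 3.1 and $v=T^{-1}\mathsf E[gH(g)]$, define

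$$\mathcal V(z,\xi;T,H)=\langle\xi,v\rangle+\sigma j\Big(\frac{p+v}\sigma,\xi\Big)-L\,\mathsf EH(g)+\frac1n\ln|\det T|.\tag{3.4}$$

Let $\Phi(z,\xi)$ be the supremum of (3.4) over the pairs admissible at $z$. Expression (3.4) is affine in $\xi$, with gradient $\sigma\Pi((p+v)/\sigma)-p$, which gives (ii). For fixed $\xi$ and $T$, it is jointly convex in $(z,H)$.

We will show that nearly optimal pairs satisfy the conditions on the radius and the slack with a margin, and deduce (i) from this. The arguments $z,\xi$ are omitted when they are fixed.

*Step 1: bounds.* For an admissible pair, Lemma 2.3(iv) applied to $H-h_z^T$ gives

$$\|Tv-\operatorname{st}(Q_z^T)\|\le\tfrac L2\Delta+r\le\tau.$$

Thus $Tv\in Q_z^T+\tau\mathbb B\subseteq TK_z$, that is, $v\in K_z$. The second term in (3.4) therefore lies in $[0,2nr]$. Since $\|T^{-1}\|\le1$, we obtain

$$\mathcal V(T,H)\le\mathcal V(T,h_z^T)-\tfrac L2\Delta+3nr,\qquad\mathcal V(T,H)\le3+9\ln n-L\,\mathrm w(Q_z^T).\tag{3.5}$$

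To find an admissible pair, take $c+\mathcal E\subseteq K_z\subseteq c+n\mathcal E$. The semi-axes $a_i$ of $\mathcal E$ are at least $r/n$. Let $T$ multiply the $i$-th axis by $\max\{1,\kappa/a_i\}$. Then $T\in\mathcal T$ and $TK_z$ contains a ball of radius $\kappa$. For $v'\in K_z$,

$$\|T(v'-c)\|\le\|v'-c\|+n\kappa\le5.$$

Hence $\Phi\ge\mathcal V(T,h_z^T)\ge-2-5L\sqrt n$. Together with (3.5), this yields $|\Phi|\le6L\sqrt n=M$.

*Step 2: margins.* Call an admissible pair *good* if $\mathcal V(T,H)\ge\Phi-nr$. By Step 1, a good pair satisfies

$$\Delta\le\frac{8nr}L\le\frac\tau{4L},\qquad\mathrm w(Q_z^T)\le6\sqrt n.\tag{3.6}$$

We claim that, for a good pair, $TK_z$ contains a ball of radius $2\kappa$.

Lemma 2.3(ii) gives $\mathrm w(TK_z)\le7\sqrt n$. As $\operatorname{diam}(TK_z)\ge2r\|T\|$, Lemma 2.3(i) gives $\|T\|\le11n^{17/2}\le n^9/2$.

Suppose the claim fails. By John's theorem, $TK_z$ has width at most $4n\kappa=4n^{-2}$ in some unit direction $u$. Put $T'=(I+uu^\top)T$. Then $T'\in\mathcal T$ and $(T',h_z^{T'})$ is admissible. For $S\in\{T,T'\}$ write

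$$\Gamma(S)=\langle\xi,S^{-1}\operatorname{st}(SK_z)\rangle-L\,\mathrm w(SK_z)+\tfrac1n\ln|\det S|.$$

By Lemma 2.3(iii), $\mathrm w(T'K_z)\le8\sqrt n$ and

$$\Gamma(T')\ge\Gamma(T)+\frac{\ln2}n-\frac{4(L+1)}{n^2}.$$

By Lemma 2.3(i) and (ii), for both choices of $S$,

$$|\mathcal V(S,h_z^S)-\Gamma(S)|\le2nr+(2\sqrt n+L)\,\frac\tau\kappa\,8\sqrt n\le\frac{25}{n^2}.$$

Finally, (3.5) gives $\mathcal V(T,h_z^T)\ge\Phi-4nr$. Therefore

$$\mathcal V(T',h_z^{T'})\ge\Phi+\frac{\ln2}n-\frac{4L+54}{n^2}-4nr>\Phi.$$

This contradiction proves the claim.

*Step 3: convexity.* Choose $\varepsilon\in(0,\kappa]$ with $6\sqrt n\,\varepsilon/\kappa\le\tau/(4L)$. Every point of $U$ has a convex neighbourhood $N$ on which the sets $K_z$ are within Hausdorff distance $\varepsilon n^{-9}$ of one another. Let $z=tz_1+(1-t)z_2$ with $z_1,z_2\in N$, and let $(T,H)$ be good at $(z,\xi)$.

We have $TK_z\subseteq TK_{z_i}+\varepsilon\mathbb B$. Comparing support functions and using Step 2, we see that $TK_{z_i}$ contains a ball of radius $\kappa$ and that $Q_{z_i}^T\supseteq Q_z^T\ominus\varepsilon$. The set $Q_z^T$ contains a ball of radius $2\kappa-\tau\ge\kappa$. So Lemma 2.3(ii) and (3.6) give

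$$\mathrm w(Q_{z_i}^T)\ge\mathrm w(Q_z^T)-\frac\tau{4L}.\tag{3.7}$$

Put $h_i=h_{z_i}^T$ and $\bar h=th_1+(1-t)h_2$, so that $\bar h\le h_z^T\le H$. Define $H_i(0)=0$ and, elsewhere,

$$H_i=h_i+(H-\bar h)\,\frac{R\|\cdot\|-h_i}{R\|\cdot\|-\bar h}.$$

Then $h_i\le H_i\le R\|\cdot\|$ and $tH_1+(1-t)H_2=H$. The fraction is at most $2$. By (3.6) and (3.7), the slack of $(T,H_i)$ at $z_i$ is at most $2\,\mathsf E(H-\bar h)(g)\le\tau/L$. Hence $(T,H_i)$ is admissible at $z_i$, and joint convexity of (3.4) gives

$$\mathcal V(z,\xi;T,H)\le t\Phi(z_1,\xi)+(1-t)\Phi(z_2,\xi).$$

Taking the supremum over good pairs shows that $\Phi(\cdot,\xi)$ is convex on $N$. Being locally convex on the convex set $U$, it is convex. ∎

**Theorem 3.7 (Euclidean extension).** *There is an absolute constant $c_2$ such that, for all $n\ge2$,*

$$\sqrt n\le\operatorname{ext}(\ell_2^n)\le c_2\sqrt{n\ln n}.$$

*Proof.* The lower bound is in Theorem 3.5. By Theorem 3.2 we may assume that $n$ is large. Let $\Phi$ and $M$ be as in Lemma 3.6.

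*Step 1: joining the scales.* For $z\in Z$, $s>0$, $\|\xi\|\le s$ and $\delta>d(z)$, put

$$V_\delta(z,\xi,s)=\delta s\,\Phi\Big(\frac z\delta,\frac\xi s\Big)+4M\delta s+6\delta\,d(z)-\delta^2,\qquad V=\sup_{\delta>d(z)}V_\delta.$$

Each $V_\delta$ is convex in $z$ and convex in $(\xi,s)$. Hence $V$ is convex in $(\xi,s)$. Since $|\Phi|\le M$,

$$V_{2\delta}-V_\delta\ge\delta\,(Ms+6d(z)-3\delta).$$

Thus the indices $\delta\le2d(z)+Ms/3$ can be discarded from the supremum.

Fix $z_0$ and $(\xi,s)$, and put $\delta_0=d(z_0)+Ms/9$. For $z$ near $z_0$ one has $d(z)<\delta_0<2d(z)+Ms/3$, so $V=\sup_{\delta>\delta_0}V_\delta$ there. Consequently $V$ is convex in $z$.

Taking $\delta=d(z)+Ms$ for the lower bound, and maximizing a quadratic for the upper bound, we find

$$0\le V(z,\xi,s)\le\tfrac14\big(5Ms+6d(z)\big)^2.\tag{3.8}$$

Also, $V(\lambda z,\lambda\xi,\lambda s)=\lambda^2V(z,\xi,s)$ for every $\lambda>0$.

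*Step 2: from quadratic to linear growth.* For $p\in\mathbb R^n$ and $\xi\in\mathbb B$ define

$$\Theta(p,\xi)=\inf_{\lambda>0}\lambda V\Big(\frac{(p,1)}\lambda,\xi,1\Big)=\inf_{\lambda>0}\lambda V\Big((p,1),\frac\xi\lambda,\frac1\lambda\Big).$$

The two infima agree by homogeneity, on replacing $\lambda$ with $1/\lambda$. Perspectives of convex functions are jointly convex. So the first formula shows that $\Theta$ is convex in $p$, and the second that it is convex in $\xi$. Write $d=\operatorname{dist}(p;A)$. Minimizing the bound (3.8) over $\lambda$ gives

$$0\le\Theta(p,\xi)\le30Md.\tag{3.9}$$

Moreover,

$$\Theta(p,\xi')\le\Theta(p,\xi)+h_{A-p}(\xi'-\xi).\tag{3.10}$$

Indeed, by Lemma 3.6(ii) this inequality holds for each function $\xi\mapsto\lambda V_\delta((p,1),\xi/\lambda,1/\lambda)$, and it survives suprema and infima.

*Step 3: transfer.* Let $\|\xi\|\le\frac12$, and let $v$ be a subgradient of $\Theta(p,\cdot)$ at $\xi$. By (3.10), $p+v\in A$. By (3.9), $\|v\|\le60Md$. Let $W(p)$ be the closed convex hull of all the resulting points

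$$\big(p+v,\ 2\Theta(p,\xi)-2\langle\xi,v\rangle+60Md\big).$$

This is a nonempty compact convex subset of $A\times[0,\infty)$, and it equals $\{(p,0)\}$ for $p\in A$. For $\zeta\in\mathbb B$, the subgradient inequality gives

$$\max_{(a,s)\in W(p)}[\langle\zeta,a\rangle+s]=\langle\zeta,p\rangle+2\Theta(p,\zeta/2)+60M\operatorname{dist}(p;A).$$

The right-hand side is convex in $p$ and at most $(1+120M)\|p\|$ plus a constant. It is therefore $(1+120M)$-Lipschitz. Lemma 2.2 concludes the proof. ∎

**Corollary 3.8.** *For $2\le q\le\infty$ and $n\ge2$,*
$$n^{1-1/q}\le\operatorname{ext}(\ell_q^n)\le\min\big\{n,\ c_2\,n^{1-1/q}\sqrt{\ln n}\big\}.$$

*Proof.* Combine Theorems 3.2, 3.5 and 3.7 with $\|\cdot\|_q\le\|\cdot\|_2\le n^{1/2-1/q}\|\cdot\|_q$. ∎

## 4. Problems on convex parameter regions

We return to the problems $(\mathsf P_p)$, with data given only for $p\in A$.

**Definition 4.1.** Let $C\ne\mathbb Y$ have nonempty interior. Data $\varphi:A\times\mathbb X\to\mathbb R$ and $F:A\times\mathbb X\rightrightarrows\mathbb Y$ are *strongly qualified on $A$* if:

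(i) conditions (q₁)–(q₃) hold on $A\times\mathbb X$;

(ii) for some $\gamma,\ell\ge0$, every $\varphi(\cdot,x)$ is $\gamma$-Lipschitz and every $F(\cdot,x)$ is $\ell$-Lipschitz;

(iii) $\alpha_0=\inf_{(p,x)\in A\times\mathbb X}\operatorname{inc}(F(p,\cdot);x)>1$.

Unlike (q₅), condition (iii) also involves feasible points. It is imposed because the extension tightens the constraint outside $A$.

**Theorem 4.2 (Extension of qualified problems).** *For a Banach space $\mathbb P$, the following are equivalent:*

*(i) $\mathbb P$ is finite-dimensional;*

*(ii) all data that are strongly qualified on a closed convex subset of $\mathbb P$ are restrictions of the data of a q.c.s.v.i. family on $\mathbb P$.*

*In case (i), if $c_0+\mathbb B\subseteq C$, one may take*

$$\widetilde\varphi(p,x)=\varphi(\Pi(p),x)+\gamma\rho(p),\qquad\widetilde F(p,x)=F(\Pi(p),x)-\ell\rho(p)c_0,\tag{4.1}$$

*and then $\alpha_{\widetilde F}\ge\alpha_0$.*

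*Proof.* (i)⇒(ii). Let $(p,x)=t(p_1,x_1)+(1-t)(p_2,x_2)$, and put

$$a=t\Pi(p_1)+(1-t)\Pi(p_2),\qquad D=t\rho(p_1)+(1-t)\rho(p_2)-\rho(p).$$

Proposition 3.1(i), applied to all $\xi\in\mathbb B^*$, gives $\|\Pi(p)-a\|\le D$. Since $\mathbb B\subseteq C-c_0$,

$$F(\Pi(p),x)\subseteq F(a,x)+\ell D\mathbb B\subseteq tF(\Pi(p_1),x_1)+(1-t)F(\Pi(p_2),x_2)-\ell Dc_0+C.$$

So $\widetilde F$ is $C$-concave, and in the same way $\widetilde\varphi$ is convex. As $\Pi$ and $\rho$ are Lipschitz, (q₁) and (q₄) follow. Translations preserve closedness, lower semicontinuity and bounds of $C$-increase. This gives (q₂) and $\alpha_{\widetilde F}\ge\alpha_0$.

Each $\widetilde F(p,\cdot)$ has a value of finite excess beyond $C$. By [12, Proposition 3.1], this property, lower semicontinuity and (q₅) imply that $\widetilde F(p,x)\subseteq C$ for some $x$. Hence (q₃) holds.

(ii)⇒(i). Let $\dim\mathbb P=\infty$. Take a basic sequence in $\mathbb P$ and split it into consecutive blocks of lengths $2n$, $n\ge2$. In the span of the $n$-th block choose $n$ vectors satisfying (3.3). They define a linear map $I_n:\mathbb R^n\to\mathbb P$.

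The block projections are uniformly bounded. So the Hahn–Banach theorem provides linear maps $P_n:\mathbb P\to\ell_\infty^n$ with

$$c'=\sup_n\|P_n\|<\infty,\qquad P_nI_n=\mathrm{id},\qquad P_nI_k=0\quad(k\ne n).$$

Let $\mathbb Y$ be the $\ell_\infty$-sum of the spaces $\ell_\infty(\{-1,1\}^n)$, let $C$ be its positive cone, and let $\mathbb X=\mathbb R$. Define

$$A=\{p:P_np\in A_{n,1/n}\text{ for all }n\},\qquad\varphi(p,x)=x,$$

$$F(p,x)=x\mathbf 1+\{(q_n)\in\mathbb Y:q_n\in G_{n,1/n}(P_np)\text{ for all }n\}.$$

By (3.2), each set $G_{n,1/n}(P_np)$ contains $2c'\|p\|\mathbf 1$ and is contained in $-2c'\|p\|\mathbf 1$ plus the positive orthant. Again by (3.2), $F(\cdot,x)$ is $2c'$-Lipschitz. Thus $F$ has nonempty closed values and satisfies (q₃).

The $C$-concavity of $F$ is checked block by block. For $0<t<1$, the two components of a blockwise decomposition are bounded below and have a bounded convex combination, so they belong to $\mathbb Y$. Finally, $\mathbf 1+\mathbb B\subseteq C$ gives $\operatorname{inc}(F(p,\cdot);x)\ge2$. The data are therefore strongly qualified.

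Suppose that $\widetilde F$ is a $C$-concave extension of $F$ satisfying (q₄). The function $p\mapsto\operatorname{exc}(\widetilde F(p,0);C)$ is convex, because $\operatorname{dist}(\cdot;C)$ is sublinear. It vanishes at $0$ and, by (q₄), is bounded near $0$. Hence it is at most $\gamma'\|p\|$ near $0$, for some $\gamma'<\infty$.

Apply Lemma 3.4 to the projection of $u\mapsto\widetilde F(I_nu,0)$ onto the $n$-th block, with the norm $\|I_nu\|$. It gives $\gamma'c\sqrt n\ge n-1$ for every $n$, which is impossible. ∎

**Remark 4.3.** (i) In finite dimension, Theorem 4.2 makes the results of [13] on the optimal value function and on problem calmness available at every point of $A$, including its boundary.

(ii) Formula (4.1) only translates the values of $F$. In particular, it extends single-valued Lipschitz $C$-concave mappings to single-valued ones for every cone with nonempty interior, such as the cone of positive semidefinite matrices.

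Two questions are not settled here. The first is whether the factor $\sqrt{\ln n}$ in Theorem 3.7 can be removed. The second is whether an extension bound can depend on $\dim\mathbb Y$ alone, since Example 3.3 uses a range space of dimension $2^n$.
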